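\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sinc}{sinc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp Rate of Approximation by Steklov Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine asymptotically the best constant in the estimate of Steklov neural network operators of order $r$ by the modulus of continuity. For the usual sigmoidal functions it equals $(\kappa+o(1))\rho^r$, where $\rho\approx1.63$ and $\kappa\approx0.51$ are defined by a saddle point equation and do not depend on the activation function. For every admissible activation function we find the exact order of the best constant, uniformly in $r$ and in the number of nodes. This improves an estimate of Karaman, Turgay and Acar by an exponential factor for the logistic and hyperbolic tangent functions, and shows that their estimate fails for slowly decaying density functions. We also obtain the exact convergence threshold for variable orders and a strong converse inequality.
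\end{abstract}
\maketitle

\section{Introduction}

The Whittaker--Kotel'nikov--Shannon formula recovers a signal from its samples only when the signal is band-limited. The generalized sampling series of Butzer and his school \cite{BS} give up exact recovery and, in exchange, approximate all bounded uniformly continuous functions. In their Kantorovich form \cite{BBSV}, the data are local averages. Costarelli \cite{Cos} went further and used as data the Steklov integrals $f_{r,h}$ of order $r$, in the form of Popov and Sendov \cite{PS}.

Neural network (NN) operators play a similar role on a compact interval, with a kernel built from a sigmoidal function $\sigma$. Their classical and Kantorovich versions were studied by Costarelli and Spigler \cite{CS13,CS14}. For these positive operators there are quantitative estimates \cite{CCK,CV}, inverse theorems \cite{CC} and saturation results \cite{CosSat}.

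Karaman, Turgay and Acar \cite{KTA} combined the two constructions in the Steklov NN operators
\begin{equation}\label{eq:op}
F_n^r(f;x):=\frac{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor-r}f_{r,1/n}(k/n)\,\phi_\sigma(nx-k)}{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor-r}\phi_\sigma(nx-k)},\qquad x\in[a,b],
\end{equation}
where $\phi_\sigma$ is the density function of $\sigma$. Their quantitative result \cite[Theorem 3]{KTA}, the only one known to us for these operators when $r>1$, states that
\begin{equation}\label{eq:old}
|F_n^r(f;x)-f(x)|\le\frac{1+M_1(\phi_\sigma)}{\phi_\sigma(r+1)}\,\omega(f;1/n),\qquad f\in C([a,b]),\ r>1.
\end{equation}
The constant here is governed by the tail of $\sigma$. It has order $e^r$ for the logistic function and $e^{2r}$ for the hyperbolic tangent, and it grows faster than any exponential for the error function.

In this paper we show that the true constant is governed by the Steklov integral instead. There are absolute constants $\rho\approx1.63$ and $\kappa\approx0.51$ such that, for each of these activation functions and many others,
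\begin{equation}\label{eq:new}
\|F_n^rf-f\|_\infty\le\kappa\rho^r\bigl(1+O(r^{-1/4})\bigr)\,\omega(f;1/n),
\end{equation}
and neither $\rho$ nor $\kappa$ can be lowered. This follows from a pointwise two-sided estimate which holds for every $\sigma$ considered in \cite{KTA}. It also turns out that \eqref{eq:old} is not valid in general. For $\sigma(x)=(1+e^{-\lambda x})^{-1}$ and large $r$, it is true if $\lambda>\log\rho$ and false if $\lambda<\log\rho$. Further, we find how fast $r$ may grow with $n$ without destroying convergence on a H\"older class. Finally, for fixed $r$, we characterize the functions $\sigma$ for which $\omega(f;1/n)$ is equivalent to the sum of the errors at two indices $n$ and $Ln$.

The closest work on the dependence of such constants on the order is that of Foucart, Kryakin and Shadrin \cite{FKS}. They found the exact order in $r$ of the Jackson--Stechkin constant for trigonometric approximation, using means built from central differences. The one-sided means in \eqref{eq:op} behave differently: we prove that their kernel is close in $L^1$ to an oscillating Gaussian of size $\rho^r$. The tools are classical, namely the saddle point treatment of alternating binomial sums (see \cite{dB}) and the passage from $L^2$ to $L^1$ bounds in the manner of Carlson and Beurling. Our converse inequality is of type B in the terminology of Ditzian and Ivanov \cite{DI}, and its proof follows their scheme. For strong converse inequalities for sampling operators on the line and the circle, see Acar and Draganov \cite{AD} and Kolomoitsev \cite{Kol}.

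Section \ref{sec:pre} fixes the notation and contains the analysis of the Steklov kernel. In Section \ref{sec:main} we first compute the size of the operators. We then give the sharp rate of convergence and its consequences, and we end with the converse inequality.

\section{Preliminaries}\label{sec:pre}

For a continuous function $f$ on an interval, $\omega(f;\delta)$ is the supremum of $|f(t)-f(x)|$ over $|t-x|\le\delta$. We use the Fourier transform $\widehat K(\xi)=\int K(u)e^{-i\xi u}du$ and write $\sinc w=(\sin w)/w$. The positive constants $C,c$ and the constants in $O(\cdot)$ are absolute unless a dependence is indicated.

As in \cite{KTA}, $\sigma:\mathbb R\to\mathbb R$ is non-decreasing, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies:
\begin{itemize}
\item[$(S1)$] $\sigma(x)+\sigma(-x)=1$;
\item[$(S2)$] $\sigma$ belongs to $C^2(\mathbb R)$ and is concave on $[0,\infty)$;
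\item[$(S3)$] there is $\alpha>0$ with $\sigma(x)=O_\sigma(|x|^{-1-\alpha})$ as $x\to-\infty$.
\end{itemize}
Its density function and first absolute moment are
\[
\phi(u)=\phi_\sigma(u):=\tfrac12[\sigma(u+1)-\sigma(u-1)],\qquad M_1(\phi):=\sup_{u\in\mathbb R}\sum_{k\in\mathbb Z}|u-k|\phi(u-k).
\]
A pair of positive integers $(r,n)$ is \emph{admissible} if $\sigma(r+2)>\sigma(r)$ and the set $J_n:=\{k\in\mathbb Z:\lceil na\rceil\le k\le\lfloor nb\rfloor-r\}$ is not empty. Only such pairs are considered. We put $D_n(u):=\sum_{k\in J_n}\phi(u-k)$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(i)] $\phi$ is even, non-negative and non-increasing on $[0,\infty)$, and $\sum_{k\in\mathbb Z}\phi(u-k)=1$.
\item[(ii)] $0<\phi(r+1)\le D_n(u)\le1$ for $u\in[na,nb]$.
\item[(iii)] $\sigma'(u)+\phi(u)+|\phi'(u)|\le C_\sigma(1+|u|)^{-2-\alpha}$. In particular $M_1(\phi)<\infty$.
\end{enumerate}
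\end{lemma}

\begin{proof}
For (i) see \cite{CS13}. Part (ii) holds because $u$ is within distance $r+1$ of $J_n$. The function $\sigma'$ is even and non-increasing on $[0,\infty)$. Hence $\frac u2\sigma'(u)\le\sigma(u)-\sigma(u/2)\le\sigma(-u/2)$ for $u>0$, and (iii) follows.
\end{proof}

Let $p_k(x):=\phi(nx-k)/D_n(nx)$ for $k\in J_n$, and $p_k(x):=0$ for the other integers $k$. This sequence is unimodal in $k$ and has sum $1$. Its first absolute moment is
\[
\mu_n^r(x):=\sum_kp_k(x)|nx-k|\le\frac{M_1(\phi)}{\phi(r+1)}.
\]
The last bound is usually far too large. We call $\sigma$ \emph{regular} if it is strictly increasing and $\mu_n^r(x)\le C_\sigma r$ for all intervals, all admissible $(r,n)$ and all $x$.

\begin{lemma}\label{lem:reg}
If $\sigma'$ is positive and log-concave, or if $\phi(u)\asymp(1+|u|)^{-2-\alpha}$, then $\sigma$ is regular. In particular, the logistic, hyperbolic tangent and error function sigmoids of any slope are regular.
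\end{lemma}

\begin{proof}
If $nx\le\max J_n$, then $D_n(nx)\ge\phi(1)$ and $\mu_n^r(x)\le M_1(\phi)/\phi(1)$. Otherwise $t:=nx-\max J_n$ lies in $(0,r+1)$. Adding larger values can only increase a weighted mean, so
\[
\mu_n^r(x)\le t+\frac{\sum_{j\ge0}j\phi(t+j)}{\sum_{j\ge0}\phi(t+j)}.
\]
In the first case $\phi$ is log-concave, being a convolution of log-concave functions. Thus $\phi(t+j)/\phi(t)\le\phi(j)/\phi(0)$, and the quotient is at most $M_1(\phi)/\phi(0)$. In the second case the numerator is $O_\sigma((1+t)^{-\alpha})$ and the denominator has order $(1+t)^{-1-\alpha}$.
\end{proof}

We turn to the Steklov integrals. Let $T$ be the arithmetic mean of $r$ independent random variables, uniformly distributed on $[0,1]$. The definition used in \cite{Cos,KTA} reads
\[
f_{r,h}(x)=\sum_{m=1}^r(-1)^{m-1}\binom rm\mathbb E f(x+mhT)=\int_0^rf(x+hu)K_r(u)\,du.
\]
The kernel $K_r$ so defined is bounded, vanishes outside $[0,r]$ and has integral $1$. Therefore
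\begin{equation}\label{eq:rep}
F_n^r(f;x)=\int f(u/n)\sum_kp_k(x)K_r(u-k)\,du.
\end{equation}
Since $\mathbb Ee^{-2isyT}=e^{-isy}\sinc^r(sy/r)$, we have
\begin{equation}\label{eq:I}
I_r(s):=1-\widehat K_r(2s)=\mathbb E\bigl(1-e^{-2isT}\bigr)^r=\sum_{m=0}^r\binom rme^{im(\pi-s)}\sinc^r\frac{ms}r.
\end{equation}

The decisive range will be $\pi/2\le s\le\pi$. For such $s$, and for $z$ in the convex set
\[
\Delta:=\{z\in\mathbb C:\Re z\ge0,\ \Im z\ge0,\ \Re z+\Im z\le1\}\setminus\{0,1\},
\]
we define
\begin{align*}
\Psi(z,s)&:=-z\log z-(1-z)\log(1-z)+\log\sinc(sz)+i(\pi-s)z,\\
h_s(z)&:=\log\frac z{1-z}+s\,q(sz),\qquad q(w):=\frac1w-\cot w=\sum_{j\ge1}\frac{2w}{\pi^2j^2-w^2}.
\end{align*}
All logarithms are real for $0<z<1$. Note that $\partial_z\Psi=i(\pi-s)-h_s(z)$.

\begin{lemma}\label{lem:saddle}
Let $\pi/2\le s\le\pi$.
\begin{enumerate}
\item[(i)] On $\Delta$ we have $\Re q(sz)\ge0$, $\Im q(sz)\ge0$ and $\Re h_s'(z)\ge c$.
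\item[(ii)] The equation $h_s(z)=i(\pi-s)$ has exactly one solution $z(s)$ in $\Delta$. It is real-analytic in $s$ and satisfies $|z(s)|^2<\Re z(s)<1/2$. Moreover, $z(\pi)$ is real.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w=w_1+iw_2$ and $N_j=\pi^2j^2$,
\begin{equation}\label{eq:q}
q(w)=\sum_{j\ge1}\frac{2w_1(N_j-|w|^2)+2iw_2(N_j+|w|^2)}{(N_j-|w|^2)^2+4N_jw_2^2}.
\end{equation}
As $|sz|\le\pi$, the first two inequalities follow. They are strict if $\Re z>0$ and $\Im z>0$, respectively. Next,
\[
h_s'(z)=\frac1z+\frac1{1-z}+\sum_{j\ne0}\frac1{(z-\pi j/s)^2}.
\]
Since $\Im z\le|\Re z-\pi j/s|$, every term has non-negative real part. The real part of the term $j=2$ is bounded away from zero.

(ii) Put $z=e^\zeta/(1+e^\zeta)$, where $-M\le\Re\zeta\le0$ and $0\le\Im\zeta\le\pi/2$. Then $\Im z\ge0$ and $0<|z|^2\le\Re z\le1/2$. So $z\in\Delta$, and $q(sz)$ is bounded independently of $M$ and $s$. Consider the function $\zeta+sq(sz)-i(\pi-s)$ on this rectangle, with a large absolute $M$. Its real part is negative on the left side and positive on the right side. Its imaginary part is non-positive on the lower side and positive on the upper side. By the Poincar\'e--Miranda theorem it has a zero. This zero is not on the right or the upper side, which gives the strict inequalities. If $s=\pi$, it must lie on the lower side.

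Since $\Re h_s'>0$ on a convex set, $h_s$ is injective on $\Delta$. The solutions stay in a compact subset of $\Delta$, so uniqueness implies continuity in $s$. The implicit function theorem then gives analyticity.
\end{proof}

With principal square roots, set
\[
\Phi(s):=\Psi(z(s),s),\qquad R(s):=\Re\Phi(s),\qquad A(s):=\bigl[z(s)(1-z(s))\bigr]^{-1/2}h_s'(z(s))^{-1/2}.
\]
These functions are real-analytic on $[\pi/2,\pi]$, and $A$ does not vanish. We shall twice use the inequality
\begin{equation}\label{eq:exp}
|e^X-e^Y|\le|X-Y|\,e^{\max\{\Re X,\Re Y\}},\qquad X,Y\in\mathbb C.
\end{equation}

\begin{lemma}\label{lem:I}
\begin{enumerate}
\item[(i)] If $0\le s\le\pi/2$, then $|I_r(s)|\le s\,e^{0.45r}$.
\item[(ii)] Uniformly for $\pi/2\le s\le\pi$,
\[
I_r(s)=A(s)e^{r\Phi(s)}\bigl(1+O(r^{-1/2})\bigr)+O(1).
\]
\item[(iii)] If $s\ge\pi$, then $|I_r(s)|\le I_r(\pi)+1$ and $|\widehat K_r(2s)|\le(2r/s)^r$.
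\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $|1-e^{-2isT}|\le2sT\le2s\sin(\pi T/2)$, and also $|1-e^{-2isT}|=2\sin sT\le2\sin(\pi T/2)$. By the concavity of $\log\sin$, $2\sin(\pi T/2)\le\sqrt2\,e^{\frac\pi2(T-\frac12)}$. Hence
\[
|I_r(s)|\le s\Bigl(\sqrt2\,\frac{\sinh(\pi/4)}{\pi/4}\Bigr)^r\le s\exp\Bigl\{r\Bigl(\frac{\log2}2+\frac{\pi^2}{96}\Bigr)\Bigr\}\le s\,e^{0.45r}.
\]

(iii) For $0\le t\le1$ we have $|\sinc(ts)|\le\max\{\sinc(t\pi),1/\pi\}$. So \eqref{eq:I} gives $|I_r(s)|\le I_r(\pi)+(2/\pi)^r$. The second bound follows from $|\sinc(ms/r)|\le r/s$ for $m\ge1$.

(ii) Consider the entire function $\binom ry:=r!/(\Gamma(y+1)\Gamma(r-y+1))$. By the reflection formula and partial fractions,
\[
\binom ry=\frac{r!\sin\pi y}{\pi y(1-y)\cdots(r-y)}=\sum_{m=0}^r\binom rm\sinc(\pi(y-m))=\frac1{2\pi}\int_{-\pi}^{\pi}(1+e^{i\theta})^re^{-iy\theta}d\theta.
\]
For $y<0$ its modulus is at most $|\sinc\pi y|/(1+|y|)$, and it is symmetric about $r/2$. Thus its $L^1$ norm outside $[0,r]$ is $O(1)$. Fourier inversion gives $(1+e^{i\theta})^r=\int\binom rye^{iy\theta}dy$ for $|\theta|\le\pi$. Taking $\theta=\pi-2sT$ and then the expectation, we obtain
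\begin{equation}\label{eq:int}
I_r(s)=r\int_0^1\binom r{rz}e^{ir(\pi-s)z}\sinc^r(sz)\,dz+O(1).
\end{equation}
Stirling's formula yields $|\Gamma(y+1)|\ge c|y^ye^{-y}|$ for $\Re y\ge0$. So the integrand is $O(\sqrt r\,e^{r\Re\Psi(z,s)})$ on $\Delta$. On compact subsets of $\Delta$, it equals
\begin{equation}\label{eq:stir}
(2\pi rz(1-z))^{-1/2}e^{r\Psi(z,s)}\bigl(1+O(1/r)\bigr).
\end{equation}

Let $\eta=\Im z(s)\in[0,1/2)$. The integrand is entire, so we may integrate along the polygon with vertices $0$, $i\eta$, $1-\eta+i\eta$, $1$. We examine $\Re\Psi$ on its three sides.

On the horizontal side, $\partial_z\Psi$ vanishes at $z(s)$ and $\Re\partial_z^2\Psi\le-c$. Therefore
\begin{equation}\label{eq:hor}
\Re\Psi(z,s)\le R(s)-c|z-z(s)|^2.
\end{equation}
On the first side, $z=iy$ and $\frac d{dy}\Re\Psi=\Im h_s(z)-(\pi-s)$. This is non-negative, since $\arg\frac z{1-z}\ge\pi/2$ and $\Im q(sz)\ge0$. On the last side, $z=1-y+iy$ and
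\[
\frac d{dy}\Re\Psi=\Re h_s(z)+\Im h_s(z)-(\pi-s).
\]
Here $z/(1-z)=t-1+it$ with $t=1/(2y)>1$. The function $\log|t-1+it|+\arg(t-1+it)$ equals $\pi/2$ at $t=1$ and has derivative $(2t-2)/|t-1+it|^2\ge0$. By Lemma \ref{lem:saddle}(i), we again get $\frac d{dy}\Re\Psi\ge0$. So on the first and last sides, $\Re\Psi$ is largest at the vertex shared with the horizontal side.

Choose an absolute $d>0$ with $2d\le\Re z(s)\le1/2-2d$ for all $s$. The part of the polygon outside the segment $z=z(s)+t$, $|t|\le d$, contributes $O(r^{3/2}e^{r(R(s)-cd^2)})$ to \eqref{eq:int}. On that segment,
\[
\Psi=\Phi(s)-\tfrac12h_s'(z(s))t^2+O(|t|^3).
\]
By \eqref{eq:exp}, \eqref{eq:stir} and \eqref{eq:hor}, the segment contributes
\[
\sqrt{\frac r{2\pi z(s)(1-z(s))}}\;e^{r\Phi(s)}\int_{-d}^d\Bigl[e^{-rh_s'(z(s))t^2/2}+O\bigl((r^{-1}+|t|+r|t|^3)e^{-crt^2}\bigr)\Bigr]dt.
\]
This equals $A(s)e^{r\Phi(s)}(1+O(r^{-1/2}))$.
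\end{proof}

The next lemma shows that a single frequency dominates.

\begin{lemma}\label{lem:max}
The function $R$ attains its maximum on $[\pi/2,\pi]$ at exactly one point $s_0$. We have $\pi/2<s_0<\pi$, $R''(s_0)<0$ and $0.457<R(\pi)<R(s_0)\le\log2$.
\end{lemma}

\begin{proof}
Write $z=z(s)$, $w=sz=w_1+iw_2$, $q=q(w)$ and $P(s):=-s\Phi'(s)$. Since $\partial_z\Psi=0$ at $z(s)$,
\begin{equation}\label{eq:P}
P=w(q+i)=z\Bigl(i\pi-\log\frac z{1-z}\Bigr).
\end{equation}
As $z(\pi)$ is real, $R'(\pi)=-z(\pi)q(\pi z(\pi))<0$. Also, $z(\pi)$ maximizes the concave function $\Psi(\cdot,\pi)$ on $(0,1)$, so
\[
R(\pi)\ge\Psi(1/4,\pi)=\log\frac{8\sqrt2}{3^{3/4}\pi}>0.457.
\]
Parts (i) and (ii) of Lemma \ref{lem:I} give $R(\pi/2)\le0.45$. Hence the maximum is not attained at an endpoint. It is at most $\log2$, because $|I_r|\le2^r$. It remains to show that $R''<0$ at every interior critical point, for then there is only one such point.

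Let $R'(s)=0$. This means $\Re P=0$, that is, $w_2=\Re(wq)$. We first bound $|w|$. Put $y=s\Re q>0$ and $t=\Re z<1/2$. The real part of the saddle point equation gives $e^y=|1-z|/|z|\le(1-t)/t$. Since $1+e^y\ge2+y+y^2/2\ge3y$, we get
\[
w_1\Re q=ty\le\frac y{1+e^y}\le\frac13,\qquad 0\le w_2=w_1\Re q-w_2\Im q\le\frac13.
\]
Moreover $|w|^2\le\pi^2/2$, so $N_j/2\le N_j-|w|^2\le N_j$. Now \eqref{eq:q} and $\sum_j2/N_j=1/3$ give
\[
\Re q\ge\sum_{j\ge1}\frac{2w_1}{N_j+8/9}\ge\frac9{10}\cdot\frac{w_1}3.
\]
Thus $w_1^2\le10/9$ and $|w|^2\le11/9$. It follows that
\[
\Bigl|\frac qw\Bigr|\le\sum_{j\ge1}\frac2{N_j-11/9}\le\frac13\Bigl(1-\frac{11}{81}\Bigr)^{-1}<\frac25.
\]
Using the identity $q'(w)=1+q^2-2q/w$ and the relation $\Re(wq)=w_2$, we find
\[
\Re\bigl(w^2q'(w)\bigr)=|w|^2-|wq|^2-2\Re(wq)\ge|w|^2\Bigl(1-\frac{11}9\cdot\frac4{25}-\frac45\Bigr)>0.
\]
Hence $U:=P+w^2q'(w)$ has positive real part. So has $V:=\frac z{1-z}-P$, because $|z|^2<\Re z$. Differentiating the two expressions in \eqref{eq:P} with respect to $s$ gives $P'=Uw'/w=-Vz'/z$. Since $w'/w-z'/z=1/s$,
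\[
sP'=\Bigl(\frac1U+\frac1V\Bigr)^{-1}.
\]
Therefore $-sR''(s)=\Re P'(s)>0$.
\end{proof}

\begin{definition}\label{def:const}
With $\gamma:=-\Phi''(s_0)$, so that $\Re\gamma>0$, we define the absolute constants
\[
\rho:=e^{R(s_0)},\qquad\kappa:=\frac2\pi|A(s_0)|\sqrt{\frac{|\gamma|}{\Re\gamma}},\qquad\ell:=\frac\pi{2s_0}.
\]
\end{definition}

\begin{remark}
Lemma \ref{lem:max} proves that $1.57<\rho\le2$ and $\ell<1$. Solving the equations $h_s(z)=i(\pi-s)$ and $\Re P=0$ numerically gives $s_0\approx2.55$, $z(s_0)\approx0.321+0.084i$, $\rho\approx1.63$ and $\kappa\approx0.51$. These approximate values are not used in any proof.
\end{remark}

We record two consequences of Lemmas \ref{lem:I} and \ref{lem:max}. First,
\begin{equation}\label{eq:in}
R(s)\le\log\rho-c(s-s_0)^2,\qquad\pi/2\le s\le\pi.
\end{equation}
Second, with $\rho_1:=e^{R(\pi)}<\rho$,
\begin{equation}\label{eq:out}
\int_{(0,\pi/2)\cup(\pi,\infty)}\Bigl(|\widehat K_r(2s)|^2+\frac{|I_r(s)|^2}{s^2}\Bigr)ds\le Cr\rho_1^{2r}.
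\end{equation}
Here the bound $(2r/s)^r$ is used for $s\ge4r$. We can now describe the kernel itself.

\begin{lemma}\label{lem:packet}
There are smooth functions $B_r:\mathbb R\to\mathbb C$ such that $\|B_r\|_1=\frac\pi2\kappa\rho^r$, $\|B_r'\|_1\le C\rho^rr^{-1/2}$ and
\[
\int_{\mathbb R}\bigl|K_r(u)-2\Re\bigl(e^{2is_0u}B_r(u)\bigr)\bigr|\,du\le C\rho^rr^{-1/4}.
\]
\end{lemma}

\begin{proof}
Write $\Phi'(s_0)=-2iv$ with $v$ real, and put
\[
B_r(u):=-A(s_0)e^{r\Phi(s_0)}\sqrt{\frac2{\pi r\gamma}}\exp\Bigl(-\frac{2(u-vr)^2}{r\gamma}\Bigr).
\]
The assertions on $\|B_r\|_1$ and $\|B_r'\|_1$ are Gaussian integrals. The Fourier transform of $Z_r(u):=2\Re(e^{2is_0u}B_r(u))$ at $2s$ is $-G_r(s)-\overline{G_r(-s)}$, where
\[
G_r(s_0+t):=A(s_0)\exp\bigl\{r\bigl(\Phi(s_0)-2ivt-\gamma t^2/2\bigr)\bigr\}.
\]
For $s=s_0+t\in[\pi/2,\pi]$, Lemma \ref{lem:I}(ii), Taylor's formula, \eqref{eq:exp} and \eqref{eq:in} give
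\[
|\widehat K_r(2s)+G_r(s)|\le C\rho^re^{-crt^2}\bigl(r^{-1/2}+|t|+r|t|^3\bigr)+C.
\]
The $L^2$ norm of the right-hand side over this interval is $O(\rho^rr^{-3/4})$. The $L^2$ norm of $G_r$ over the rest of the real line is $O(\rho^re^{-cr})$. Since $K_r-Z_r$ is real, its Fourier transform has even modulus. So \eqref{eq:out} and Plancherel's theorem yield
\[
\|K_r-Z_r\|_2\le C\rho^rr^{-3/4}.
\]
On $|u|\le(|v|+1)r$ we apply the Cauchy--Schwarz inequality. Outside this interval $K_r$ vanishes and the $L^1$ norm of $Z_r$ is $O(\rho^re^{-cr})$.
\end{proof}

Let $\nu_r:=K_r(u)\,du-\delta_0$. This measure has total mass zero, and $\int g\,d\nu_r=g_{r,1}(0)-g(0)$. A shift by the half-period $\ell$ nearly reverses its sign, in the following sense.

\begin{lemma}\label{lem:half}
If $g\in C(\mathbb R)$ and $\omega(g;1)\le1$, then
\[
\Bigl|\int\frac{g(u)+g(u+\ell)}2\,d\nu_r(u)\Bigr|\le C\rho^rr^{-1/4}.
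\]
\end{lemma}

\begin{proof}
The integral equals $\int g\,d\theta$, where $\theta=\frac12(\delta_0+\delta_\ell)*\nu_r$. The atoms of $\theta$ have total variation $1$. The density of its absolutely continuous part and its distribution function $\Theta$ both vanish outside $[0,r+1]$. Their Fourier transforms at $2s$ have moduli
\[
|\cos s\ell|\,|\widehat K_r(2s)|\qquad\text{and}\qquad|\cos s\ell|\,\frac{|I_r(s)|}{2|s|}.
\]
Since $|\cos s\ell|\le|s-s_0|$, both are at most $C\rho^r|s-s_0|e^{-cr(s-s_0)^2}+C$ on $[\pi/2,\pi]$. Together with \eqref{eq:out}, this shows that both have $L^2$ norm $O(\rho^rr^{-3/4})$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\|\theta\|+\|\Theta\|_1\le C\rho^rr^{-1/4},
\]
where $\|\theta\|$ is the total variation. The function $g_1(u)=\int_u^{u+1}g(t)\,dt$ satisfies $|g-g_1|\le1$ and $|g_1'|\le1$. The assertion follows from $\int g\,d\theta=\int(g-g_1)\,d\theta-\int g_1'\Theta\,du$.
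\end{proof}

The activation function will enter the leading terms only through the factor
\[
W_n^r(x):=\sum_kp_k(x)e^{-2is_0k},\qquad|W_n^r(x)|\le1.
\]
It may be small at many points, but not at all of them.

\begin{lemma}\label{lem:W}
There are $\delta>0$ and $j\ge0$, depending only on $\sigma$, such that $\max_{x\in[a,b]}|W_n^r(x)|\ge\delta$ for every admissible pair with $r>j$.
\end{lemma}

\begin{proof}
Choose an integer $j\ge0$ with $2\delta:=\phi(j)-\phi(j+1)>0$. Let $N=\max J_n-\min J_n$, $\zeta=e^{2is_0}$ and $Y(t)=\sum_{m=0}^N\phi(t+m)\zeta^m$. For $0\le t\le r$, the point $x=(\max J_n+t)/n$ belongs to $[a,b]$, and $|W_n^r(x)|=|Y(t)|/D_n(nx)\ge|Y(t)|$. Now
\[
|Y(j)-\zeta Y(j+1)|=|\phi(j)-\zeta^{N+1}\phi(j+N+1)|\ge2\delta,
\]
so either $t=j$ or $t=j+1$ gives the required point.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the size of the operators. The proof of \cite[Theorem 1]{KTA} bounds it by a multiple of $2^r$. Consider the Lebesgue function
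\[
\Lambda_n^r(x):=\sup\{|F_n^r(f;x)|:f\in C([a,b]),\ \|f\|_\infty\le1\}.
\]

\begin{theorem}\label{th:norm}
For every $\sigma$, every admissible pair $(r,n)$ and every $x\in[a,b]$,
\[
\bigl|\Lambda_n^r(x)-2\kappa\rho^r|W_n^r(x)|\bigr|\le C\rho^rr^{-1/4},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $p_k=p_k(x)$ and $\zeta=e^{-2is_0}$. Then $\zeta\ne1$, and by \eqref{eq:rep} and Lemma \ref{lem:packet},
\[
\Lambda_n^r(x)=2\int\Bigl|\Re\Bigl(e^{2is_0u}\sum_kp_k\zeta^kB_r(u-k)\Bigr)\Bigr|du+O(\rho^rr^{-1/4}).
\]
Let $p_m$ be a largest weight. Unimodality and summation by parts give
\[
\sum_k|k-m|\,|p_k-p_{k-1}|=\sum_kp_k=1.
\]
The functions $b_k:=B_r(\cdot-k)-B_r(\cdot-m)$ satisfy $\|b_k\|_1\le|k-m|\,\|B_r'\|_1$ and $\|b_k-b_{k-1}\|_1\le\|B_r'\|_1$. Hence
\[
|1-\zeta|\,\Bigl\|\sum_k\zeta^kp_kb_k\Bigr\|_1=\Bigl\|\sum_k\zeta^k\bigl[(p_k-p_{k-1})b_k+p_{k-1}(b_k-b_{k-1})\bigr]\Bigr\|_1\le2\|B_r'\|_1.
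\]
We may therefore replace $\sum_kp_k\zeta^kB_r(u-k)$ by $B(u):=W_n^r(x)B_r(u-m)$, at a cost of $O(\rho^rr^{-1/2})$.

For a complex constant $Y$, the mean of $|\Re(e^{2is_0u}Y)|$ over any interval of length $\ell$ is $\frac2\pi|Y|$. Divide $\mathbb R$ into such intervals, and on each of them compare $B$ with one of its values. This gives
\[
\int\bigl|\Re\bigl(e^{2is_0u}B(u)\bigr)\bigr|du=\frac2\pi\|B\|_1+O(\|B'\|_1)=\kappa\rho^r|W_n^r(x)|+O(\rho^rr^{-1/2}),
\]
which completes the proof.
\end{proof}

We come to the rate of convergence. The least constant in the inequality $|F_n^r(f;x)-f(x)|\le E\,\omega(f;1/n)$ at a given point is
\[
E_n^r(x):=\sup\{|F_n^r(f;x)-f(x)|:f\in C([a,b]),\ \omega(f;1/n)\le1\}.
\]

\begin{theorem}\label{th:point}
For every $\sigma$, every admissible pair $(r,n)$ and every $x\in[a,b]$,
\[
\kappa\rho^r\bigl(|W_n^r(x)|-Cr^{-1/4}\bigr)\le E_n^r(x)\le\kappa\rho^r\bigl(|W_n^r(x)|+Cr^{-1/4}\bigr)+\mu_n^r(x),
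\]
where $C$ is an absolute constant. In addition, $E_n^r(x)\ge\max\{1,\mu_n^r(x)-C\rho^r\}$.
\end{theorem}

\begin{proof}
Let $\omega(f;1/n)\le1$. Extend $f$ continuously by constants outside $[a,b]$ and put $g(u)=f(u/n)$, so that $\omega(g;1)\le1$. The measure $\nu:=\sum_kp_k(x)\,\delta_k*\nu_r$ has total variation $\Lambda_n^r(x)+1$, and
\begin{equation}\label{eq:split}
F_n^r(f;x)-f(x)=\int g\,d\nu+\sum_kp_k(x)\bigl(g(k)-g(nx)\bigr).
\end{equation}
The last sum is at most $1+\mu_n^r(x)$ in absolute value. For the integral, write
\[
g(u)=\frac{g(u)-g(u+\ell)}2+\frac{g(u)+g(u+\ell)}2.
\]
Since $\ell<1$, the first summand is bounded by $1/2$. For the second, we apply Lemma \ref{lem:half} to each $g(\cdot+k)$. Thus
\begin{equation}\label{eq:nu}
\Bigl|\int g\,d\nu\Bigr|\le\frac{\Lambda_n^r(x)+1}2+C\rho^rr^{-1/4},
\end{equation}
and the upper estimate follows from Theorem \ref{th:norm}.

The functional $f\mapsto F_n^r(f;x)-f(x)$ is the difference of an absolutely continuous measure and a unit mass. So its norm on $C([a,b])$ is $\Lambda_n^r(x)+1$. Every $f$ with $\|f\|_\infty\le1/2$ has $\omega(f;1/n)\le1$, and therefore
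\[
E_n^r(x)\ge\frac{\Lambda_n^r(x)+1}2\ge1.
\]
Theorem \ref{th:norm} now gives the lower estimate. Finally, take $f(t)=n|t-x|$. The sum in \eqref{eq:split} then equals $\mu_n^r(x)$, while the integral is $O(\rho^r)$ by \eqref{eq:nu}.
\end{proof}

\begin{remark}
We have not computed $C$. An explicit bound for small $r$ follows from \eqref{eq:split}. Up to sign, $\int g\,d\nu_r$ is the expectation of an $r$-th difference of $g$ with step $T\le1$. Hence $E_n^r(x)\le2^{r-1}+1+\mu_n^r(x)$.
\end{remark}

Next we pass to the uniform norm. Put $\mathcal C_{n,r}:=\sup_xE_n^r(x)$, and let $\mathcal C_r(\sigma)$ be the supremum of $\mathcal C_{n,r}$ over all intervals and all admissible $n$. Thus $\mathcal C_r(\sigma)$ is the least number which can stand in front of $\omega(f;1/n)$ in \eqref{eq:old}.

\begin{theorem}\label{th:unif}
\begin{enumerate}
\item[(i)] For every $\sigma$, every interval and every admissible pair $(r,n)$,
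\[
c_\sigma\bigl(\rho^r+\|\mu_n^r\|_\infty\bigr)\le\mathcal C_{n,r}\le\kappa\rho^r\bigl(1+Cr^{-1/4}\bigr)+\|\mu_n^r\|_\infty.
\]
\item[(ii)] If $\sigma$ is regular, then
\[
\mathcal C_r(\sigma)=\kappa\rho^r\bigl(1+O_\sigma(r^{-1/4})\bigr).
\]
\item[(iii)] If $\sigma$ is regular and $\phi(t+1)/\phi(t)\to0$ as $t\to\infty$, as for the error function, then $\mathcal C_{n,r}/\rho^r\to\kappa$ as $r\to\infty$, uniformly over all intervals and all admissible $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
All upper estimates follow from Theorem \ref{th:point} and $|W_n^r|\le1$.

By Theorem \ref{th:point} and Lemma \ref{lem:W}, $\mathcal C_{n,r}\ge\frac12\delta\kappa\rho^r$ for $r\ge r_0(\sigma)$. Since always $\mathcal C_{n,r}\ge1$, we get $\rho^r\le C_\sigma\mathcal C_{n,r}$ for all $r$. Then also $\|\mu_n^r\|_\infty\le\mathcal C_{n,r}+C\rho^r\le C_\sigma\mathcal C_{n,r}$. This proves (i).

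For (ii), take $[a,b]=[0,1]$ and $n=r$. Then $J_n=\{0\}$ and $W_n^r\equiv1$, so Theorem \ref{th:point} gives the lower estimate.

For (iii), note that $p_{k-1}(b)/p_k(b)\le\sup_{t\ge r}\phi(t+1)/\phi(t)$ for $k\in J_n$. Hence the weight of the last node at $x=b$ tends to $1$ uniformly as $r\to\infty$, and so does $|W_n^r(b)|$.
\end{proof}

We can now compare the best constant with the one in \eqref{eq:old}.

\begin{corollary}\label{cor:comp}
If $\sigma$ is regular, the ratio of $\mathcal C_r(\sigma)$ to the constant in \eqref{eq:old} has exact order $\rho^r\phi(r+1)$. For any $\sigma$ with $\rho^r\phi(r+1)\to\infty$, inequality \eqref{eq:old} fails for all large $r$, on every interval and for every admissible $n$.
\end{corollary}

\begin{proof}
Apply parts (ii) and (i) of Theorem \ref{th:unif}, respectively.
\end{proof}

\begin{remark}
For $\sigma(x)=(1+e^{-\lambda x})^{-1}$ the ratio has order $(\rho e^{-\lambda})^r$. The gain is thus exponential for the logistic function ($\lambda=1$) and the hyperbolic tangent ($\lambda=2$). On the other hand, \eqref{eq:old} fails for $\lambda<\log\rho$ and for densities of exact power decay.

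The failure can also be seen directly. Let $[a,b]=[0,1]$, let $n=r$ be a multiple of $4$, and let $f(t)=\cos2\pi nt$. Then $\omega(f;1/n)=2$. All terms in \eqref{eq:I} are non-negative at $s=\pi$, so
\[
f(0)-F_n^r(f;0)=I_r(\pi)\ge\binom r{r/4}\sinc^r\frac\pi4\ge\frac{e^{r\Psi(1/4,\pi)}}{r+1}\ge\frac{e^{0.457r}}{r+1}.
\]
The gap in the proof of \eqref{eq:old} is that the terms of an alternating sum are majorized one by one while their signs are kept. For fixed $r$, the order $\omega(f;1/n)$ asserted in \cite{KTA} is correct by Theorem \ref{th:point}.
\end{remark}

The convergence theorem in \cite{KTA} concerns a fixed order. We now let $r$ vary with $n$. For $0<\beta\le1$, let $H^\beta$ be the set of functions on $[a,b]$ with $|f(t)-f(x)|\le|t-x|^\beta$.

\begin{theorem}\label{th:holder}
Let $\sigma$ be regular. For all admissible pairs $(r,n)$,
\[
c_\sigma\,\rho^rn^{-\beta}\le\sup_{f\in H^\beta}\|F_n^rf-f\|_\infty\le C_\sigma\,\rho^rn^{-\beta}.
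\]
Consequently, for admissible pairs $(r_n,n)$, the errors $\|F_n^{r_n}f-f\|_\infty$ tend to zero uniformly on $H^\beta$ if and only if $\beta\log n-r_n\log\rho\to\infty$.
\end{theorem}

\begin{proof}
The upper estimate follows from Theorem \ref{th:unif}. For the lower one, let $e(t)=\exp(-2is_0nt)$. The real and imaginary parts of $e/(2\pi n^\beta)$ belong to $H^\beta$, and $F_n^r(e;x)=\widehat K_r(2s_0)W_n^r(x)$. By Lemmas \ref{lem:I}(ii) and \ref{lem:W},
\[
\|F_n^re-e\|_\infty\ge\delta|\widehat K_r(2s_0)|-1\ge c_\sigma\rho^r,\qquad r\ge r_0(\sigma).
\]
For the remaining orders, choose $M\ge1$ with $|K_r|\le M$ for all $r<r_0(\sigma)$. Put $\varepsilon=1/(4Mn)$ and $f(t)=\max\{\varepsilon^\beta-|t-a|^\beta,0\}$. Then $f\in H^\beta$ and $f(a)=\varepsilon^\beta$, while \eqref{eq:rep} gives $|F_n^r(f;a)|\le\varepsilon^\beta/2$.
\end{proof}

Our last result shows that the factor $\omega(f;1/n)$ is also the right one for each individual function.

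\begin{theorem}\label{th:conv}
Fix $r$ with $\sigma(r+2)>\sigma(r)$. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] Either $r=1$, or $\sum_{k\in\mathbb Z}\sigma'(u-k)$ is not identically $1$.
\item[(b)] There are an integer $L\ge2$ and constants $c,C>0$, depending only on $\sigma$ and $r$, such that for all $f\in C([a,b])$ and all admissible $n$,
\[
c\,\omega(f;1/n)\le\|F_n^rf-f\|_\infty+\|F_{Ln}^rf-f\|_\infty\le C\,\omega(f;1/n).
\]
\item[(c)] The only continuous functions with $\|F_n^rf-f\|_\infty=o(1/n)$ are the constants.
\end{enumerate}
If they hold and $0<\beta\le1$, then a continuous $f$ satisfies $\|F_n^rf-f\|_\infty=O_f(n^{-\beta})$ if and only if it is H\"older continuous of order $\beta$.
\end{theorem}

\begin{proof}
In this proof the constants may depend on $\sigma$ and $r$. The number $e_r:=\int uK_r(u)\,du=\frac12\sum_{m=1}^r(-1)^{m-1}\binom rmm$ equals $1/2$ for $r=1$ and $0$ for $r>1$. Consider the $1$-periodic function
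\[
d(u):=e_r+\sum_{k\in\mathbb Z}(k-u)\phi(u-k).
\]
Since $\phi$ is even, $d(0)=e_r$. Termwise differentiation and a shift of the index, both justified by Lemma \ref{lem:phi}(iii), give $d'(u)=\sum_k\sigma'(u-k)-1$. So (a) means that $d\not\equiv0$.

Let $\psi_x(t)=t-x$. The quantity $nF_n^r(\psi_x;x)=e_r+\sum_kp_k(x)(k-nx)$ is uniformly bounded. Suppose that $Q\ge2r$ and $[nx-Q,nx+Q]\subset[na,nb]$. Then $J_n$ contains all $k$ with $|k-nx|\le Q/2$, and Lemma \ref{lem:phi} yields
\begin{equation}\label{eq:lin}
|nF_n^r(\psi_x;x)-d(nx)|\le CQ^{-\alpha}.
\end{equation}
Splitting the sum in \eqref{eq:rep} at $|k-nx|=Q/2$ also gives the following, for any $x\in[a,b]$ and $Q\ge2r$. If $|\chi(t)|\le Y_1|t-x|$ on $[a,b]$, and $|\chi(t)|\le Y_2|t-x|$ for $|t-x|\le Q/n$, then
\begin{equation}\label{eq:rem}
n|F_n^r(\chi;x)|\le C(Y_2+Y_1Q^{-\alpha}).
\end{equation}

(a)$\Rightarrow$(b). The index $m=Ln$ is admissible together with $n$, and the upper estimate follows from Theorem \ref{th:point}. For the lower one, we may assume that $\omega:=\omega(f;1/n)>0$. Put $g=F_n^rf$. For fixed $x\in[a,b]$,
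\[
\frac{g(u/n)-f(x)}\omega=\frac{\sum_{k\in J_n}c_k\phi(u-k)}{D_n(u)},\qquad|c_k|\le C(1+|k-nx|).
\]
For $|u-nx|\le1$, the terms of the numerator, of the denominator and of their derivatives are bounded by $C(1+|k-nx|)^{-1-\alpha}$. The functions $\phi$ and $\phi'$ are uniformly continuous. Hence these four sums are bounded and equicontinuous there, uniformly in $f$, $n$ and $x$. As $D_n\ge\phi(r+1)$ on $[na,nb]$, we obtain
\begin{equation}\label{eq:bern}
\|g'\|_\infty\le Cn\omega,\qquad\omega(g';t/n)\le n\omega\,\varepsilon(t)\quad(0<t\le1).
\end{equation}
Here $\varepsilon$ depends only on $\sigma$ and $r$, and $\varepsilon(t)\to0$ as $t\to0$.

Fix $u_*$ with $d(u_*)\ne0$, and let $|g'|$ attain its maximum at $x_0$. Let $Q\ge2r$ and $L\ge2Q+1$. Since $n(b-a)\ge1$, the interval $[ma+Q,mb-Q]$ has length at least $1$. So it contains a point $mx\in u_*+\mathbb Z$ with $|x-x_0|\le(Q+1)/m$. Write $g=g(x)+g'(x_0)\psi_x+\chi$. By \eqref{eq:bern}, we can apply \eqref{eq:rem} at the index $m$ with $Y_1=Cn\omega$ and $Y_2=n\omega\,\varepsilon((2Q+1)/L)$. Together with \eqref{eq:lin}, this gives
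\[
|d(u_*)|\,\|g'\|_\infty\le m\|F_m^rg-g\|_\infty+Cn\omega\Bigl[Q^{-\alpha}+\varepsilon\Bigl(\frac{2Q+1}L\Bigr)\Bigr].
\]
Choose $Q$, and then $L$, so that the last term is at most $\frac12|d(u_*)|n\omega$. Then
\[
\omega\le2\|f-g\|_\infty+\frac{\|g'\|_\infty}n\le2\|f-g\|_\infty+\frac L{|d(u_*)|}\|F_m^rg-g\|_\infty+\frac\omega2.
\]
Since $\|F_m^rg-g\|_\infty\le\|F_m^rf-f\|_\infty+2^r\|f-g\|_\infty$, assertion (b) follows.

(b)$\Rightarrow$(c). If the errors are $o(1/n)$, then $\omega(f;1/n)=o(1/n)$, so $f$ is constant. The statement on H\"older continuity also follows at once from (b).

(c)$\Rightarrow$(a). Suppose that $d\equiv0$, and take a non-constant $f\in C^1([a,b])$ with $f'(a)=f'(b)=0$. By \eqref{eq:rem} with $Q=\sqrt n$,
\[
n\bigl(F_n^r(f;x)-f(x)\bigr)=f'(x)\,nF_n^r(\psi_x;x)+o(1)
\]
uniformly on $[a,b]$. The factor $nF_n^r(\psi_x;x)$ is bounded, and by \eqref{eq:lin} it tends to zero uniformly on compact subsets of $(a,b)$. Hence $\|F_n^rf-f\|_\infty=o(1/n)$, contrary to (c).
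\end{proof}

\begin{remark}
The Fourier coefficients of $\sum_k\sigma'(u-k)$ are the numbers $\widehat{\sigma'}(2\pi j)$. So (a) holds for every $r$ whenever $\widehat{\sigma'}(2\pi)\ne0$. This is the case for the logistic, hyperbolic tangent and error function sigmoids. For them the saturation order is $1/n$ for every $r$, while the best constant grows like $\rho^r$. We leave open for which $r$ the term with index $Ln$ can be omitted in (b).
\end{remark}

\end{document}
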